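# Weak Sharp Minima and the Oracle Complexity of Multicriteria Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalar convex programming, weak sharp minima make restarted subgradient methods converge linearly. We determine what remains of this fact for a fixed number $m\ge2$ of convex Lipschitz criteria, given by a first-order oracle on a compact convex set of unrestricted dimension. Suppose that the weakly efficient set is a set of weak sharp minima for the gap function, with condition number $\kappa$. For large $\kappa$ and small $\varepsilon$, finding one point within relative distance $\varepsilon$ of this set takes $\Theta(\kappa^2/\varepsilon^2)$ oracle calls, even for randomized methods and piecewise linear criteria. Fast convergence returns if a method may report a list of points, only one of which must be accurate. With constant success probability, $O(\kappa^{m-1})$ points suffice for a number of calls polynomial in $\kappa$ and $\log(1/\varepsilon)$, and this order of list length is optimal. With a longer list, still independent of $\varepsilon$ and of the dimension, a deterministic method converges linearly.

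**Key words.** multicriteria convex optimization, weak sharp minima, gap function, oracle complexity, subgradient method

**AMS subject classifications.** 90C29, 90C25, 90C60

## 1. Introduction.

This paper concerns the multicriteria convex program

$$(\mathcal P)\qquad \begin{array}{ll}\min & F(x)=(f_1(x),\dots,f_m(x))^T\\ \text{s.t.} & x\in X,\end{array}$$

where $m\ge2$ and $X\subset\mathbb R^n$ is a nonempty compact convex set of diameter at most $D$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $X$ have Euclidean norm at most $L$.

A point $x\in X$ is weakly efficient if no $z\in X$ satisfies $f_i(z)<f_i(x)$ for all $i$. The set $E_w$ of such points is the zero set in $X$ of the gap function

$$g(x)=\max_{z\in X}\ \min_{1\le i\le m}\,(f_i(x)-f_i(z)).$$

Following Deng and Yang [8], we call $E_w$ a set of weak sharp minima for $g$ if, for some $\tau>0$,

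$$\operatorname{dist}(x\mid E_w)\le\tau g(x)\qquad\forall x\in X. \tag{1}$$

For $\kappa\ge1$, let $\mathcal C(m,\kappa)$ be the class of problems, in all dimensions, that satisfy (1) with $\tau=\kappa/L$.

A *method* knows $X$, $L$, $D$, $\kappa$, and an accuracy $\varepsilon$, and it may be randomized. It learns about $F$ by calling an oracle, a fixed Borel map that returns the value and one subgradient of every $f_i$ at a point of $X$. Only oracle calls are counted. An *$\varepsilon$-solution* is a point $x\in X$ with $\operatorname{dist}(x\mid E_w)\le\varepsilon D$. A method reports a finite list of points of $X$, and it *succeeds* if the list contains an $\varepsilon$-solution.

Much of the interest in scalar weak sharp minima [4] comes from algorithms. For $m=1$, condition (1) yields an $\varepsilon$-solution in $O(\kappa^2\log(1/\varepsilon))$ calls [15, 19]. Deng and Yang proved (1) for multicriteria linear programs, and they expected it to help in the design of algorithms. Applied to the epigraph formulation, their theorem gives (1) for all convex piecewise linear criteria on a polytope. They also exposed an obstacle: the weak sharpness constants of the weighted sums of the criteria may be unbounded.

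The theory of such error bounds has since been developed in [9, 11, 20]. Finite termination of a proximal point method under a weak sharpness assumption is proved in [1], but each step there solves an auxiliary optimization problem. Linear rates for multicriteria descent methods are known for smooth or composite criteria under strong convexity or an inequality of Polyak–Łojasiewicz type [7, 17]. Lower bounds for smooth problems are obtained in [16] by lifting hard scalar instances. These results do not say whether (1) itself permits fast first-order methods.

We answer this question. For fixed $m$, the answer depends on the length of the list.

- For any fixed list length, large $\kappa$, and small $\varepsilon$, success with probability $1/2$ costs $\Theta(\kappa^2/\varepsilon^2)$ calls. Up to a constant, nothing improves on minimizing $f_1$ by the plain subgradient method. For large $\kappa$, the order $\varepsilon^{-2}$ persists for lists of up to $\frac13(\kappa/8m)^{m-1}$ points (section 2.1).
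- With $O(\kappa^{m-1})$ points, a randomized method succeeds with probability $1/2$ using a number of calls polynomial in $\kappa$ and $\log(1/\varepsilon)$ (section 2.2). No weighted sum is assumed to have weak sharp minima.
- With $\exp(O(\log^2(2\kappa)))$ points, a deterministic method converges linearly (section 2.3).

Thus the complexity passes from order $\varepsilon^{-2}$ to polylogarithmic at a list length of order $\kappa^{m-1}$. We are not aware of earlier results of this kind. The lower bounds require large dimension and concern the oracle model, not explicitly given linear programs.

Several tools are borrowed. The lower bound hides orthonormal vectors as in [14, 18]. The randomized method accumulates small penalties as in the Borwein–Preiss principle [2] and selects their centers by the exponential mechanism [12]. Its analysis ends with a volume count in the spirit of the Alexandrov–Bakelman–Pucci estimate [5]. The deterministic method uses the halving idea of [10]. Short lists as a remedy for non-identifiability are familiar in robust statistics [6].

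We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for a closed ball, and $y_+$ for the positive part of $y$. The unit simplex in $\mathbb R^m$ is $\Lambda$, and $\sigma$ is its uniform probability measure. For $\lambda\in\Lambda$, put $f_\lambda=\sum_i\lambda_if_i$ and $f_\lambda^*=\min_Xf_\lambda$. Constants in $O(\cdot)$ may depend on $m$.

## 2. Complexity under weak sharp minima.

Two standard facts will be used. The first is an instance of the minimax theorem. The second is the usual estimate for the projected subgradient method.

**THEOREM 2.1** (see [13] and [3, Thm. 3.2]).

(a) *For $x\in X$, $g(x)=\min_{\mu\in\Lambda}(f_\mu(x)-f_\mu^*)$.*

(b) *Let $Z\subset B(a,r)$ be closed and convex with $a\in Z$. For a convex function with subgradients of norm at most $C$ on $Z$, a deterministic method finds a $\delta$-minimizer over $Z$, and its value, from $\lceil(Cr/\delta)^2\rceil+1$ evaluations of the function and a subgradient.*

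For each $x\in X$, fix a minimizer $\mu(x)$ in (a). Since $g\le f_1-\min_Xf_1$, part (b) gives an $\varepsilon$-solution in $\lceil\kappa^2/\varepsilon^2\rceil+1$ calls.

### 2.1. Lower bounds for short lists.

We construct problems that look alike to the oracle but require different answers. Let $N$ and $Q$ be positive integers such that

$$\kappa\ge\max\{24,4mN\},\qquad \kappa^2\le Q\le\Big(\frac{\kappa}{200mN^2\varepsilon}\Big)^2. \tag{2}$$

Put $k=2Q$, $\Delta=16\varepsilon$, and $\theta=4mN/\kappa\le1$. The variable is $x=(w,p)\in\mathbb R^{n'}\times\mathbb R^{m-1}$, where $n'>k$. Let $X=\Omega\times\Gamma$, where $\Omega$ is a polytope with $B(0,1)\subset\Omega\subset B(0,2)$ and $\Gamma=[0,N\Delta]^{m-1}$. By (2), $\operatorname{diam}\Gamma\le16mN\varepsilon\le1$, so we may take $D=5$.

For $\alpha\in\{1,\dots,N\}^{m-1}$, define

$$\psi(p)=\frac4\kappa\sum_{i=1}^{m-1}\sum_{j=1}^N(j\Delta-p_i)_+,\qquad
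\psi_\alpha(p)=\psi(\Delta\alpha)-\frac4\kappa\sum_{i=1}^{m-1}\Big(N-\alpha_i+\frac12\Big)(p_i-\Delta\alpha_i).$$

In each coordinate, the slope of $\psi_\alpha$ is the mean of the two one-sided slopes of $\psi$ at $\Delta\alpha$. Hence the convex function $e_\alpha=\psi-\psi_\alpha$ satisfies

$$e_\alpha(p)\ge\frac2\kappa\|p-\Delta\alpha\|_1\quad\forall p,\qquad
e_\alpha(p)\le\frac{4mN^2\Delta}{\kappa}\le\frac1{2\sqrt k}\quad\forall p\in\Gamma. \tag{3}$$

Let $v_1,\dots,v_k\in\mathbb R^{n'}$ be orthonormal, and put $b_j=(6k^4)^{-j}$ and $y_j(w)=v_j^Tw+b_j$. Define

$$\varphi(w)=\max\big\{s^Ty(w)/|s|\ :\ s\in\{0,1,\dots,k\}^k,\ s\ne0\big\}.$$

Let $\varphi_j$ be the same maximum over the vectors $s$ supported in $\{1,\dots,j\}$. With the convention $p_m=0$, the criteria are

$$f_i(w,p)=\theta p_i+\max\{\psi(p)+\varphi(w),\ \psi_\alpha(p)\},\qquad i=1,\dots,m. \tag{4}$$

They are convex and piecewise linear. The function $\varphi$ is $1$-Lipschitz, and the partial slopes of $\psi$ and $\psi_\alpha$ lie in $[-\theta/m,0]$. So we may take $L=2$.

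Call $w$ *$j$-blind* if $|v_l^Tw|\le b_k/2$ for all $l\ge j$.

**PROPOSITION 2.2.** *Under (2), the problem (4) has the following properties.*

(a) *$g(w,p)=(e_\alpha(p)+\varphi(w))_+$ on $X$.*

(b) *The problem belongs to $\mathcal C(m,\kappa)$. Moreover,*

$$\operatorname{dist}(x\mid E_w)\le12g(x)+\min\{\kappa g(x)/2,\ \operatorname{diam}\Gamma\}\qquad\forall x\in X. \tag{5}$$

(c) *If $w$ is $j$-blind, then $f_i=\theta p_i+\psi+\varphi_j$ near $(w,p)$ for every $i$ and $p$.*

*Proof.* We first record two properties of $\varphi$. Coordinate vectors give $\varphi\ge\max_jy_j$. Equality holds where $y\le0$, because $\|s\|_1\ge|s|$. Also,

$$\varphi(w)\ge0\quad\Longrightarrow\quad |y(w)_+|\le2\varphi(w). \tag{6}$$

Indeed, if $y_+\ne0$, put $u=y_+/|y_+|$ and $s_j=\lfloor ku_j\rfloor$. Then $|s|\le k$ and $s^Ty=|y_+|\,s^Tu\ge(k-\sqrt k)|y_+|\ge k|y_+|/2$.

(a) Put $G=(e_\alpha+\varphi)_+$, so that $f_i=\theta p_i+\psi_\alpha+G$. The point $w^*=-k^{-1/2}\sum_jv_j$ lies in $\Omega$, and $\varphi(w^*)\le-1/(2\sqrt k)$. By (3), $G(w^*,p)=0$ for all $p\in\Gamma$. Comparing $(w,p)$ with $(w^*,p)$ gives $g\ge G$.

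Now take $\lambda_i=(N-\alpha_i+\frac12)/(mN)$ for $i<m$, and choose $\lambda_m$ so that $\lambda\in\Lambda$. Then $f_\lambda-G$ is constant. Theorem 2.1(a) gives $g\le G$.

(b) Suppose first that $\varphi(w)\ge0$, and put $\rho=|y(w)_+|$. The points

$$w'=w-\sum_jy_j(w)_+v_j,\qquad w_0=-\sum_jb_jv_j,\qquad w''=\frac{w'+2\rho w_0}{1+2\rho}$$

all satisfy $y\le0$. Since $|w'-w|=\rho$ and $|w_0|\le1/2$, we can write $w''=(w+2\rho z)/(1+2\rho)$ with $|z|\le1$. Thus $w''\in\Omega$, and $|w''-w|\le6\rho\le12\varphi(w)$ by (6). By (a), $(w'',\Delta\alpha)\in E_w$. By (3), its distance from $x$ is at most

$$12\varphi(w)+|p-\Delta\alpha|\le12\varphi(w)+\kappa e_\alpha(p)/2\le\kappa g(x)/2.$$

Suppose next that $\varphi(w)<0<g(x)$. Put $p'=p+(g(x)/e_\alpha(p))(\Delta\alpha-p)\in\Gamma$. Convexity gives $e_\alpha(p')\le e_\alpha(p)-g(x)=-\varphi(w)$. Hence $(w,p')\in E_w$, and $|p'-p|\le\kappa g(x)/2$ by (3).

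This proves (1) with $\tau=\kappa/2$. In both cases $w$ moves by at most $12g(x)$, and $p$ moves within $\Gamma$ by at most $\kappa g(x)/2$. This proves (5).

(c) Put $\beta=b_j/2$. At $w$ we have $\varphi_j\ge y_j\ge\beta$, while $y_l\le\beta/(2k^4)$ for $l>j$. Let $s$ be an admissible vector not supported in $\{1,\dots,j\}$, and let $s'$ be its restriction to these indices. Since $|s|^2-|s'|^2\ge1$ and $|s|\le k^{3/2}$, we have $|s|-|s'|\ge1/(2k^{3/2})$. Therefore

$$s^Ty\le\varphi_j|s'|+\frac{\beta}{2k^2}\le\varphi_j|s|-\frac{\beta}{2k^{3/2}}+\frac{\beta}{2k^2}<\varphi_j|s|.$$

So $\varphi=\varphi_j>0$ near $w$. Since $\psi\ge\psi_\alpha$, the claim follows. ∎

We can now state the lower bound.

**THEOREM 2.3.** *Assume (2), and consider a method that makes at most $Q$ calls and reports at most $\ell$ points. The infimum of its success probability over the problems (4), in all dimensions, is at most $\ell N^{1-m}$.*

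*Proof.* Let the oracle return subgradients of least norm. Choose $\alpha$ and the orthonormal system $(v_j)$ independently and uniformly. We may assume that exactly $Q$ calls are made.

Consider an auxiliary run in which the $j$th call is answered using the criteria $\theta p_i+\psi+\varphi_j$. This run does not depend on $\alpha$. Given the random seed of the method, its $j$th query depends only on $v_1,\dots,v_{j-1}$, and its list depends only on $v_1,\dots,v_Q$.

Let $\mathcal B$ be the event that, in this run, the $w$-part of the $j$th query is $j$-blind for every $j$, and the $w$-part of every reported point is $(Q+1)$-blind. Given $v_1,\dots,v_{j-1}$, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n'-k$. Its inner product with a given $w\in\Omega$ therefore has second moment at most $4/(n'-k)$. By Chebyshev's inequality,

$$\Pr(\mathcal B^c)\le\frac{16k(Q+\ell)}{b_k^2(n'-k)}\to0\qquad\text{as }n'\to\infty.$$

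On $\mathcal B$, Proposition 2.2(c) and induction show that the true run coincides with the auxiliary run for every $\alpha$.

Suppose that $\mathcal B$ occurs and that a reported point $(w,p)$ is an $\varepsilon$-solution for $\alpha$. Take $(w',p')\in E_w$ within distance $5\varepsilon$ of it. One of the $Q$ indices $j>Q$ satisfies $|v_j^T(w'-w)|\le5\varepsilon/\sqrt Q$. Since $y_j(w)>0$,

$$e_\alpha(p')\le-\varphi(w')\le-y_j(w')\le5\varepsilon/\sqrt Q\le5\varepsilon/\kappa.$$

By (3), $|p'-\Delta\alpha|\le5\varepsilon/2$, so $|p-\Delta\alpha|<\Delta/2$. Each reported point thus serves at most one of the $N^{m-1}$ values of $\alpha$. The average success probability is at most $\ell N^{1-m}+\Pr(\mathcal B^c)$. ∎

**COROLLARY 2.4.** *Consider methods that report at most $\ell$ points and succeed with probability at least $1/2$ on every problem of the indicated class.*

(a) *Fix $m$ and $\ell$. For $\kappa\ge\kappa_0(m,\ell)$ and $\varepsilon\le\varepsilon_0(m,\ell)$, the least possible worst-case number of calls on $\mathcal C(m,\kappa)$ is $\Theta(\kappa^2/\varepsilon^2)$.*

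(b) *Let $\kappa\ge\max\{24,4m\}$, $\ell\le\frac13(\kappa/8m)^{m-1}$, and $\varepsilon\le1/(14\kappa^2)$. Then more than $(7\kappa\varepsilon)^{-2}$ calls are needed on $\mathcal C(m,\kappa)$.*

(c) *Fix $m$, $\ell$, and $\omega>1$. On the class of problems with $L=2$, $D=5$, and $\operatorname{dist}(\cdot\mid E_w)\le37g^{1/\omega}$ on $X$, the least possible worst-case number of calls is $\Theta(\varepsilon^{-2\omega})$ as $\varepsilon\downarrow0$.*

*Proof.* The upper bounds in (a) and (c) follow by minimizing $f_1$. For the lower bound in (a), take $N=\lceil(3\ell)^{1/(m-1)}\rceil$ and the largest $Q$ allowed by (2). For (b), take $N=\lfloor\kappa/4m\rfloor\ge\kappa/8m$ and $Q=\lfloor(7\kappa\varepsilon)^{-2}\rfloor$. In each case $\ell N^{1-m}\le1/3$.

For (c), put $\kappa=(16mN\varepsilon)^{1-\omega}$, with $N$ and $Q$ as in (a). Then (2) holds for small $\varepsilon$, and $Q$ has order $\varepsilon^{-2\omega}$. The minimum in (5) is at most $(\kappa g)^{1/\omega}(\operatorname{diam}\Gamma)^{1-1/\omega}\le g^{1/\omega}$. Since $g\le3$ on $X$, we also have $12g\le36g^{1/\omega}$. So the problems (4) belong to the stated class. ∎

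Part (c) shows that lists of bounded length give no acceleration under error bounds of order greater than one. For order one they do, as we show next.

### 2.2. Lists of optimal length.

In sections 2.2 and 2.3 we rescale so that $L=D=1$ and $\tau=\kappa$. We assume $0<\varepsilon\le1/4$ and put $K=\lceil\log_2(1/\varepsilon)\rceil$.

For $0<h\le1$, let $\mathcal N(h)=\{\nu\in\Lambda:\lceil m/h\rceil\nu\in\mathbb Z^m\}$. This set has at most $(2m/h)^{m-1}$ elements, and every $\lambda\in\Lambda$ is within $l_1$ distance $h$ of one of them. We shall use the inequality

$$|(f_\lambda-f_\nu)(x)-(f_\lambda-f_\nu)(z)|\le\|\lambda-\nu\|_1\,|x-z|\qquad\forall x,z\in X. \tag{7}$$

Let $A$ be the least positive integer with $e^{A-2}\ge4K(64m^2\kappa K^2A^2)^{m-1}$. Then $A=O(\log(\kappa K))$. Set

$$\gamma=\frac1{2m\kappa K},\quad q=\frac1{4AK},\quad h=\frac{\gamma q}{4A},\quad r_k=q^k,\quad T_k=2hr_k=\frac{\gamma r_{k+1}}{2A},$$

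and let $\mathcal N=\mathcal N(h)$. These choices give

$$|\mathcal N|\,e^{2-A}\le\frac1{4K},\qquad\sum_{j\ge k}T_j\le2T_k. \tag{8}$$

**ALGORITHM.** Fix $a_0\in X$ and draw $\lambda$ from $\sigma$. For $k=0,\dots,K-1$, put

$$X_k=X\cap B(a_k,r_k),\qquad\Pi_k(z)=\gamma\sum_{j=1}^k|z-a_j|,$$

and perform the following steps.

1. For every $\nu\in\mathcal N$, compute by Theorem 2.1(b) a $T_k$-minimizer $c_\nu$ of $f_\nu+\Pi_k$ over $X_k$.
2. If $k<K-1$, compute by Theorem 2.1(b) scores $s(\nu)$ such that
$$0\le s(\nu)-\min_{z\in X_k}\{f_\lambda(z)+\Pi_k(z)+\gamma|z-c_\nu|\}\le\frac{T_k}{2K}.$$
If $k=K-1$, put $s(\nu)=(f_\lambda+\Pi_k)(c_\nu)$.
3. Draw $\nu_k\in\mathcal N$ with probabilities proportional to $\exp(-s(\nu)/T_k)$, and set $a_{k+1}=c_{\nu_k}$.

Report $a_K$.

Step 1 does not use $\lambda$. Hence the points $a_1,\dots,a_K$ are determined by the *path* $\pi=(\nu_0,\dots,\nu_{K-1})$ alone. Let $P_\lambda(\pi)$ be the probability of $\pi$ given $\lambda$.

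We compare $P_\lambda$ with a reference process that knows $g$ and is used only in the analysis. Put $t=(1-1/m)/(1+\kappa)$. For $\xi\in\Lambda$, define

$$\Phi=(1-t)g+tf_\xi,\qquad\lambda_\xi(x)=(1-t)\mu(x)+t\xi.$$

Theorem 2.1(a) gives

$$\Phi(z)-\Phi(x)\le f_{\lambda_\xi(x)}(z)-f_{\lambda_\xi(x)}(x)\qquad\forall x,z\in X. \tag{9}$$

Along a path, put

$$W_k=\min_X(\Phi+\Pi_k)\quad(0\le k<K),\qquad W_K=(\Phi+\Pi_{K-1})(a_K).$$

At stage $k$, let $\bar s(\nu)$ be the value of $W_{k+1}$ that results from the choice $\nu_k=\nu$. Let $R_\xi$ be the distribution of the path when $\bar s$ replaces $s$ in step 3. Call a path *$\xi$-regular* if

$$W_{k+1}-W_k\le AT_k,\qquad k=0,\dots,K-1. \tag{10}$$

**PROPOSITION 2.5.** *For every problem in $\mathcal C(m,\kappa)$ and every $\xi\in\Lambda$, the following statements hold.*

(a) *The $\xi$-regular paths have total $R_\xi$-probability at least $3/4$.*

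(b) *The endpoint $a_K$ of a $\xi$-regular path is an $\varepsilon$-solution.*

(c) *If $\pi$ is $\xi$-regular and $\lambda=\lambda_\xi(a_K)$, then $P_\lambda(\pi)\ge e^{-1}R_\xi(\pi)$.*

*Proof.* (a) Suppose that (10) holds at all stages before $k$, and let $y$ minimize $\Phi+\Pi_k$ over $X$. If $k\ge1$, then

$$\gamma|y-a_k|\le W_k-W_{k-1}\le AT_{k-1}\le\gamma r_k.$$

So $y\in X_k$. This also holds for $k=0$, since $X_0=X$. Choose $\nu\in\mathcal N$ with $\|\nu-\lambda_\xi(y)\|_1\le h$. By (9), (7), and step 1,

$$\begin{aligned}\bar s(\nu)-W_k&\le(\Phi+\Pi_k)(c_\nu)-(\Phi+\Pi_k)(y)\\&\le(f_\nu+\Pi_k)(c_\nu)-(f_\nu+\Pi_k)(y)+2hr_k\le2T_k.\end{aligned}$$

Each index with score greater than $W_k+AT_k$ therefore has conditional probability at most $e^{2-A}$. By (8), the first violation of (10) occurs at stage $k$ with probability at most $1/(4K)$. Summing over $k$ proves (a).

(b) Let $y$ be a point of $E_w$ nearest to $a_K$. Since $g(y)=0$ and $g(a_K)\ge|a_K-y|/\kappa$,

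$$\begin{aligned}AT_{K-1}&\ge(\Phi+\Pi_{K-1})(a_K)-(\Phi+\Pi_{K-1})(y)\\&\ge\Big(\frac{1-t}\kappa-t-K\gamma\Big)|a_K-y|=\frac{|a_K-y|}{2m\kappa}.\end{aligned}$$

Hence $|a_K-y|\le r_K/(2K)\le2^{-K}\le\varepsilon$.

(c) Put $b=f_\lambda(a_K)-\Phi(a_K)$. By (9), $f_\lambda-b\ge\Phi$ on $X$, with equality at $a_K$. At every stage of $\pi$ it follows that

$$s(\nu)-b\ge\bar s(\nu)\qquad\forall\nu\in\mathcal N. \tag{11}$$

We claim that the index chosen at stage $k$ satisfies

$$s(\nu_k)-b\le\bar s(\nu_k)+T_k/K. \tag{12}$$

For $k=K-1$, we have $s(\nu_k)-b=\bar s(\nu_k)$. Let $k<K-1$. Then $a_K\in X_k$. This is clear for $k=0$, and for $k\ge1$ it follows from (8) and (10), since

$$\gamma|a_K-a_k|\le W_K-W_{k-1}\le2AT_{k-1}=\gamma r_k.$$

So $z=a_K$ is admissible in step 2, and

$$\begin{aligned}s(\nu_k)-b&\le(\Phi+\Pi_{k+1})(a_K)+\frac{T_k}{2K}\le W_K+\frac{T_k}{2K}\\&\le W_{k+1}+2AT_{k+1}+\frac{T_k}{2K}=\bar s(\nu_k)+\frac{T_k}K.\end{aligned}$$

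This proves (12). Using (12) in the numerator and (11) in the denominator, we get

$$\frac{e^{-s(\nu_k)/T_k}}{\sum_\nu e^{-s(\nu)/T_k}}\ \ge\ e^{-1/K}\,\frac{e^{-\bar s(\nu_k)/T_k}}{\sum_\nu e^{-\bar s(\nu)/T_k}}.$$

Multiplying over the $K$ stages proves (c). ∎

In (c), the weight that reproduces a good path depends on where the path ends. Integration over $\xi$ removes this difficulty and yields our principal theorem.

**THEOREM 2.6.** *On every problem in $\mathcal C(m,\kappa)$, the algorithm makes*

$$O\big(\kappa^{m+1}K^{2m+5}\log^{2m+2}(\kappa K)\big)$$

*calls and reports an $\varepsilon$-solution with probability at least $\frac1{10}(1+\kappa)^{1-m}$. Consequently, for $0<\delta<1$, the list formed from $\lceil10(1+\kappa)^{m-1}\ln(1/\delta)\rceil$ independent runs contains an $\varepsilon$-solution with probability at least $1-\delta$.*

*Proof.* Fix a path $\pi$. Its endpoint $a_K$, and hence $\mu(a_K)$, depends only on $\pi$. The map $\xi\mapsto\lambda_\xi(a_K)$ is therefore a homothety of $\Lambda$ into itself with ratio $t$. By Proposition 2.5(c),

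$$\begin{aligned}\int_\Lambda P_\lambda(\pi)\,d\sigma(\lambda)&\ge t^{m-1}\int_\Lambda P_{\lambda_\xi(a_K)}(\pi)\,d\sigma(\xi)\\&\ge\frac{t^{m-1}}e\int_\Lambda\mathbf 1[\pi\text{ is }\xi\text{-regular}]\,R_\xi(\pi)\,d\sigma(\xi).\end{aligned}$$

Sum over the finitely many paths that end at an $\varepsilon$-solution. By Proposition 2.5(b), these include all $\xi$-regular paths for every $\xi$. By Proposition 2.5(a) and the inequality $(1-1/m)^{m-1}\ge1/e$, the success probability is at least

$$\frac{3t^{m-1}}{4e}\ge\frac{3}{4e^2}(1+\kappa)^{1-m}\ge\frac1{10}(1+\kappa)^{1-m}.$$

The functions minimized in steps 1 and 2 have subgradients of norm at most $1+K\gamma\le2$, and $r_k/T_k=1/(2h)$. By Theorem 2.1(b), the number of calls is $O(K^3|\mathcal N|h^{-2})$. Since $1/h=32m\kappa K^2A^2$, this is the stated bound. ∎

Corollary 2.4(b) shows that the order $\kappa^{m-1}$ of the list length cannot be reduced.

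### 2.3. Linear convergence.

A longer list removes both the randomization and the extra powers of $K$. We need an elementary fact about affine functions.

**PROPOSITION 2.7.** *Let $S$ be a compact convex set of dimension $d\ge1$, and let $u$ be affine. If $|u|\le b$ on at least one third of the volume of $S$, then $|u|\le(6d+1)b$ on $S$.*

*Proof.* Let $R$ be the length of the interval $u(S)$, and assume $R>0$. The set $S$ contains the two cones over any level section of $u$ with apexes at a minimizer and a maximizer of $u$. Hence, under the uniform distribution on $S$, the density of $u$ is at most $d/R$. Thus $1/3\le2bd/R$, that is, $R\le6db$. ∎

**THEOREM 2.8.** *There are a number $M=\exp(O(\log^2(2\kappa)))$, depending only on $m$ and $\kappa$, and a deterministic method that succeeds on every problem in $\mathcal C(m,\kappa)$ with at most $M$ reported points and at most $M\lceil\log_2(1/\varepsilon)\rceil$ calls.*

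*Proof.* Put $\eta=1/(800m\kappa^2)$ and $\rho_*=1/(32\kappa)$. In this proof, let $h=\eta/(3\kappa)$ and $\mathcal N=\mathcal N(h)$.

The method builds a tree of nodes $(a,r,S)$, where $a\in X$, $r>0$, and $S\subset\Lambda$ is compact and convex. The root is $(a_0,1,\Lambda)$. A node with $\sigma(S)<\eta^{m-1}$ is discarded. At a retained node with $r\le\varepsilon$, the point $a$ is reported.

At any other retained node, compute for each $\nu\in\mathcal N$ an $hr$-minimizer $c_\nu$ of $f_\nu$ over $X\cap B(a,r)$. For each of these candidates $c$, put

$$\zeta_c(\lambda)=\frac1r\max_{\nu\in\mathcal N}\,(f_\lambda(c)-f_\lambda(c_\nu)),\qquad S(c,\rho)=\{\lambda\in S:\zeta_c(\lambda)\le4\rho\}.$$

The function $\zeta_c$ is convex, takes values in $[0,2]$, and is $2$-Lipschitz in the $l_1$ norm. The children of the node are chosen as follows.

- *Case 1.* If some candidate $c'$ satisfies $\zeta_{c'}\le1/(4\kappa)$ on $S$, the only child is $(c',r/2,S)$.
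- *Case 2.* Otherwise, call $c$ *heavy* if $\sigma(S(c,\eta))>\frac23\sigma(S)$, and *light* if not. Each light $c$ gives a child $(c,\eta r,S(c,\eta))$. If there are heavy candidates, one of them, $c_*$, gives a child $(c_*,\rho_*r,S(c_*,\rho_*))$.

Call a node *live* if

(i) $\operatorname{dist}(a\mid E_w)\le r$, and

(ii) $(1-\eta)\mu+\eta\Lambda\subset S$ whenever $\mu\in\Lambda$ and $f_\mu$ attains its minimum over $X$ in $B(a,2r)$.

The root is live, and a live node is never discarded. To prove success, it suffices to show that a live node with $r>\varepsilon$ has a live child.

Every child inherits (ii). Indeed, a child with center $c$ and radius $\rho r$ has $\eta\le\rho\le1/2$, so $B(c,2\rho r)\subset B(a,2r)$. If $f_\mu$ attains its minimum in the smaller ball, then $\zeta_c(\mu)\le2\rho$. By convexity, $\zeta_c\le2\rho+2\eta\le4\rho$ on $(1-\eta)\mu+\eta\Lambda$.

For (i), take $y\in E_w\cap B(a,r)$ and $\mu=\mu(y)$. Then $y$ minimizes $f_\mu$, and $\mu\in S$ by (ii). By (7), some candidate $c$ satisfies

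$$f_\mu(c)-f_\mu^*\le3hr=\eta r/\kappa.$$

In Case 1, $g(c')\le r/(4\kappa)+\eta r/\kappa\le r/(2\kappa)$, so the child is live by (1). In Case 2, if $c$ is light, then its child is live by (1). If $c$ is heavy, then $S(c,\eta)\cap S(c_*,\eta)$ occupies more than one third of $S$. On this set, $|f_\lambda(c)-f_\lambda(c_*)|\le4\eta r$. Proposition 2.7 gives

$$g(c_*)\le f_\mu(c_*)-f_\mu^*\le24m\eta r+\eta r/\kappa\le\rho_*r/\kappa.$$

So the child of $c_*$ is live.

It remains to count the branches. Passing to a light child multiplies $\sigma(S)$ by at most $2/3$. For a heavy child, the failure of Case 1 provides $\lambda\in S$ with $\zeta_{c_*}(\lambda)>8\rho_*$. Then $\zeta_{c_*}>4\rho_*$ on $(1-\rho_*)\lambda+\rho_*S$. Passing to this child therefore multiplies $\sigma(S)$ by at most $1-\rho_*^{m-1}$.

A branch of retained nodes thus has at most $J$ light steps and $H$ heavy steps, where

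$$J=\lceil3m\ln(1/\eta)\rceil,\qquad H=\lceil m\rho_*^{1-m}\ln(1/\eta)\rceil.$$

A maximal branch is determined by its light choices and by the numbers of heavy steps before, between, and after them. So there are at most

$$\big(2(H+1)|\mathcal N|\big)^{J+1}=\exp(O(\log^2(2\kappa)))$$

maximal branches. Each has at most $K$ nodes with $r>\varepsilon$, and each such node costs $O(|\mathcal N|h^{-2})$ calls. ∎

*Note.* Theorem 2.6 attains the optimal order of list length, with a power of $\log(1/\varepsilon)$ that depends on $m$. Theorem 2.8 attains the first power with a longer list. We have not determined whether one method can do both.

We end with an example showing that these theorems do not follow by applying the scalar theory to a well-chosen weight. Let $X=[-1,1]^2$ and

$$f_1(x)=(x_1-1)^2+|x_2|,\qquad f_2(x)=(x_1+1)^2+|x_2|.$$

Then

$$f_\lambda(x)-f_\lambda^*=(x_1-\lambda_1+\lambda_2)^2+|x_2|.$$

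Hence $g(x)=|x_2|=\operatorname{dist}(x\mid E_w)$, and (1) holds with $\tau=1$. Yet every weighted sum grows only quadratically in $x_1$, so none of them has weak sharp minima.
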